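\documentclass{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bA}{\boldsymbol A}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sp}{Sp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Optimal Hardness of Non-convex Robust Subspace Recovery}
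\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust subspace recovery methods such as Fast Median Subspace fit a subspace to $N$ points by trying to minimize the sum of the $p$th powers of their distances to it. Powers $p<1$ are attractive because they discount outliers more strongly than a convex loss can. For every $0<p<1$ and $\varepsilon>0$, we prove that approximating the minimum within a factor $N^{1-p-\varepsilon}$ is NP-hard. This holds even for well-conditioned data in which a hyperplane contains all but $N^{\varepsilon}$ of the points. For $p\le 2/3$ and data of bounded condition number the exponent is optimal: linear programming attains $N^{1-p}$, up to a logarithmic factor, in every subspace dimension. For $\ell_p$ regression and $\ell_p$ sparse recovery the exponent $1-p$ is optimal for all $0<p<1$, so no efficient algorithm improves on the worst-case guarantee of the $\ell_1$ relaxation by a polynomial factor unless $\mathrm P=\mathrm{NP}$. The reduction is deterministic and does not use the PCP theorem. It rests on a local test for sparse signed measures, built from linear lossless expanders.
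\end{abstract}

\end{frontmatter}

\section{Introduction}

Fitting a subspace is one of the most common ways to summarize high-dimensional data. Principal component analysis (PCA) chooses the subspace that minimizes the sum of squared distances to the data points. It is easy to compute, but a few outliers can move it far from the remaining points. Robust subspace recovery (RSR) asks for a subspace that fits the inliers and ignores the rest.

A standard approach replaces the square by a smaller power $p$. For $p<1$ the loss is concave in the distance, and as $p\to0$ the energy tends to the number of points off the subspace. Lerman and Maunu~\cite{LM} designed the Fast Median Subspace (FMS) algorithm for this energy. They suggested that $p<1$ may give more robust solutions than convex relaxations do, and they noted that the minimization is presumed to be harder in this range. The same hope motivates $\ell_p$ minimization in regression and compressed sensing. It leads to a basic question. How much of the advantage of the non-convex loss can an efficient algorithm guarantee?

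We show that, in the worst case, it can guarantee essentially none. Replacing the power $p$ by the power $1$ loses a factor of at most $N^{1-p}$, by H\"older's inequality. We prove that no polynomial-time algorithm achieves $N^{1-p-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.

\subsection{Previous Works}

The statistical case for small powers is well developed. Lerman and Zhang~\cite{LZ} showed that for $p\le1$ the global minimizer recovers the most significant subspace in the presence of any fraction of spherically symmetric outliers. Lerman and Maunu~\cite{LM} proved that the accumulation points of FMS are stationary, and that it nearly recovers the subspace under two models of data. For $p=1$, Lerman, Li, Maunu and Zhang~\cite{LLMZ} proved global linear convergence of a variant of FMS under deterministic conditions. For points in general position, the algorithm of Hardt and Moitra~\cite{HM} succeeds when the inlier fraction exceeds $d/D$, where $d$ is the subspace dimension and $D$ the ambient dimension. All of these results restrict the data.

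For arbitrary data, most work concerns $p\ge1$. A constant approximation factor is available for fixed $p>2$~\cite{DTV}. For $1\le p<2$, Clarkson and Woodruff~\cite{CW} gave an approximation scheme whose running time is exponential in a power of $d$, and they proved that a factor $1+1/\mathrm{poly}(D)$ is NP-hard. Greenhut and Feldman~\cite{GF} obtained a factor $\sqrt D$ for $p=1$. Bhattiprolu~\cite{Bh} studies the inapproximability of the $\ell_2/\ell_1$ distortion of a subspace, which is the hyperplane problem for $p=1$ and whitened data.

Much less is known for $0<p<1$. Reweighted least squares has local convergence guarantees in sparse recovery~\cite{DDFG}. Exact $\ell_p$ minimization is strongly NP-hard~\cite{GJY}, and additive gaps are known for penalized versions~\cite{CGW}. We know of no previous NP-hardness result with a polynomial approximation factor in this range.

The limiting case $p=0$ belongs to the theory of codes and lattices. The sparsest solution of a linear system~\cite{ABSS} and the sparsest vector of a real subspace~\cite{BGLR} are hard to approximate within every constant. Dinur, Kindler, Raz and Safra~\cite{DKRS} introduced signed combinations of local assignments and obtained the factor $N^{c/\log\log N}$ for the closest vector problem. Polynomial factors were recently obtained by algebraic methods, for closest vectors~\cite{OpenAI} and for shortest vectors in $\ell_q$ norms with $q>2$~\cite{HS}. A lower bound on the number of nonzero entries does not bound the $\ell_p$ energy of a real vector, because almost all of those entries may be exponentially small.

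Our proof borrows several ideas. The signed local assignments come from~\cite{DKRS}. Testing rows against columns and composing tests recursively go back to the PCP literature, in particular to Arora and Safra~\cite{AS}. We use the lossless expanders of Guruswami, Umans and Vadhan~\cite{GUV}, whose linearity in characteristic two was observed by Cheraghchi~\cite{Ch}. The fact that expanders preserve the $\ell_1$ norm of sparse vectors is due to Berinde et al.~\cite{BGIKS}. The linear programs in our upper bound are those of Spielman, Wang and Wright~\cite{SWW} and of Demanet and Hand~\cite{DH}.

\subsection{This Work}

We prove the following results.
\begin{enumerate}
\item For every $0<p<1$, the energy of FMS is NP-hard to approximate within $N^{1-p-\varepsilon}$, even for hyperplanes and data of condition number at most $2$.
\item For $p\le2/3$ and bounded condition number, a polynomial-time algorithm matches this exponent in every subspace dimension.
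\item For $\ell_p$ regression and $\ell_p$ sparse recovery, the optimal exponent is $1-p$ for every $0<p<1$, with no assumption on the data.
\end{enumerate}
The lower bounds follow from one theorem. It is NP-hard to tell whether the kernel of a matrix contains a vector with $N^\varepsilon$ nonzero entries, or whether every vector in it has a substantial part of its $\ell_1$ norm outside its $N^{1-\varepsilon}$ largest entries.

\subsection{Structure of the Paper}

In \S\ref{sec:problem} we define the minimization problems and describe the algorithm. The theorems are stated and discussed in \S\ref{sec:theory} and proved in \S\ref{sec:proofs}. The remaining questions are collected in \S\ref{sec:conclusions}.

\section{The Problems and a Linear Programming Algorithm}\label{sec:problem}

We fix notation in \S\ref{sec:notation}, state the problems in \S\ref{sec:min}, and give the algorithm in \S\ref{sec:alg}.

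\subsection{Notation}\label{sec:notation}

The data points $\bx_1,\dots,\bx_N\in\mathbb Q^D$ are the rows of a matrix $\bX$. When $\bX$ has rank $D$, its condition number $\chi$ is the ratio of its largest and smallest singular values. The set of linear $d$-dimensional subspaces of $\R^D$ is $G(D,d)$. For every $p>0$ we write $\|\bz\|_p=(\sum_i|z_i|^p)^{1/p}$. A vector is $K$-sparse if it has at most $K$ nonzero entries. We write $\sigma_K(\bz)$ for the $\ell_1$ norm of what remains of $\bz$ after its $K$ entries of largest absolute value are removed. The symbol $\log$ denotes the logarithm to base $2$.

\subsection{The Minimization Problems}\label{sec:min}

The subspace problem is to minimize
\begin{equation}\label{eq:energy}
F_p(L)=\sum_{i=1}^N\dist^p(\bx_i,L),\qquad L\in G(D,d).
\end{equation}
The sparse recovery and regression problems are
\begin{equation}\label{eq:affine}
\min\{\|\bz\|_p^p:\ \bz\in\R^N,\ \bA\bz=\boldsymbol b\}
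\qquad\text{and}\qquad
\min_{\bv\in\R^D}\|\bX\bv-\by\|_p^p .
\end{equation}
An algorithm has approximation factor $\Gamma$ if its output always has value at most $\Gamma$ times the minimum.

PCA provides a baseline for \eqref{eq:energy}. If $L$ minimizes $F_2$ and $L^*$ minimizes $F_p$, then
\begin{equation}\label{eq:pca}
F_p(L)\le N^{1-p/2}F_2(L)^{p/2}\le N^{1-p/2}F_2(L^*)^{p/2}\le N^{1-p/2}F_p(L^*).
\end{equation}

\subsection{The Algorithm and Its Complexity}\label{sec:alg}

If $\bv$ is a unit normal of a good subspace, then $\bX\bv$ is a nearly sparse vector in the column space of $\bX$. Algorithm~\ref{alg:lp} looks for $D-d$ such vectors, one at a time.

\begin{algorithm}[ht]
\caption{Subspace fitting by linear programming}\label{alg:lp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bX\in\mathbb Q^{N\times D}$ of rank $D$, and $d<D$
\STATE $U_1\gets$ column space of $\bX$
\FOR{$j=1,\dots,D-d$}
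\STATE For each $i$, minimize $\|\bz\|_1$ subject to $\bz\in U_j$ and $z_i=1$
\STATE $\bz_j\gets$ the best solution among the feasible programs
\STATE $\bu_j\gets$ a rounding of $\bz_j/\|\bz_j\|_2$ with Euclidean error at most $1/(2N)$
\STATE $U_{j+1}\gets U_j\cap\bu_j^\perp$
\ENDFOR
\STATE \textbf{Output:} $L=\{\bv:\ \bX\bv\in\Sp(\bz_1,\dots,\bz_{D-d})\}^\perp$
\end{algorithmic}
\end{algorithm}

The algorithm does not depend on $p$. It solves $N(D-d)$ linear programs. The vectors $\bu_j$ need only $O(\log N)$ bits per entry, so all of these programs have polynomial size.

\section{Theoretical Results}\label{sec:theory}

We state the lower bound for subspaces in \S\ref{sec:hard} and the matching upper bound in \S\ref{sec:upper}. Regression and sparse recovery are treated in \S\ref{sec:reg}. The theorem behind both lower bounds is in \S\ref{sec:kernel}.

\subsection{Hardness of the Non-convex Energy}\label{sec:hard}

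\begin{theorem}[Hardness of Subspace Recovery]\label{thm:hard}
Fix $0<p<1$ and $0<\varepsilon<(1-p)/2$. Consider data matrices whose $D$ singular values lie in $[1/2,1]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes between the following cases.
\begin{enumerate}
\item[(a)] Some hyperplane $L$ contains all but at most $N^\varepsilon$ of the points, and $F_p(L)\le N^\varepsilon$.
\item[(b)] Every hyperplane $L$ is at distance at least $N^{-1-\varepsilon}$ from at least $N^{1-\varepsilon}$ of the points, and $F_p(L)\ge N^{1-p-\varepsilon}$.
\end{enumerate}
Consequently, for every $\varepsilon>0$ it is NP-hard to approximate the minimum of \eqref{eq:energy} within $N^{1-p-\varepsilon}$.
\end{theorem}

The proof is in \S\ref{sec:proof:hard}. Since $D\le N$, the factor $D^{1-p-\varepsilon}$ is NP-hard as well.

The gap survives two modifications used in~\cite{LM}. First, the regularized energy $F_{p,\delta}$ of that paper lies between $F_p$ and $F_p+N(p\delta)^{p/(2-p)}$, so a polynomially small $\delta$ changes it by at most $1$. Second, the points have norm at most $1$. Moving the nonzero ones to the unit sphere can only increase the distances in case (b), while in case (a) the energy still has at most $N^\varepsilon$ nonzero terms, each at most $1$.

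\subsection{A Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Approximation Guarantee]\label{thm:alg}
For every $0<p\le2/3$ and every $d<D$, Algorithm~\ref{alg:lp} returns $L\in G(D,d)$ with
\[
F_p(L)\le\big(2\chi(1+\ln D)\big)^p\,N^{1-p}\min_{L'\in G(D,d)}F_p(L').
\]
\end{theorem}

The proof is in \S\ref{sec:proof:alg}. Theorems~\ref{thm:hard} and~\ref{thm:alg} show that the best exponent for well-conditioned data is exactly $1-p$ when $p\le2/3$, unless $\mathrm P=\mathrm{NP}$. This range includes the powers $0.1$ and $0.5$ used in the experiments of~\cite{LM}.

\subsection{Regression and Sparse Recovery}\label{sec:reg}

\begin{theorem}[Optimality of the $\ell_1$ Relaxation]\label{thm:reg}
Fix $0<p<1$. For both problems in \eqref{eq:affine}, a minimizer of the $\ell_1$ norm has approximation factor $N^{1-p}$. For every $\varepsilon>0$, no polynomial-time algorithm has approximation factor $N^{1-p-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. For sparse recovery this holds even if $\bA$ and $\boldsymbol b$ have entries in $\{0,\pm1\}$.
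\end{theorem}

The proof is in \S\ref{sec:proof:reg}.

\subsection{Sparse Kernels and Spread Kernels}\label{sec:kernel}

\begin{theorem}[Sparse or Spread]\label{thm:kernel}
For every $0<\varepsilon<1$, there is a deterministic polynomial-time algorithm that maps a 3-CNF formula to a matrix $\bA$ with $N$ columns and entries in $\{0,\pm1\}$, together with a set $J$ of columns, such that the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $\ker\bA$ contains a vector in $\{0,1\}^N$ with at most $N^\varepsilon$ ones, exactly one of which is in $J$.
\item[(b)] If the formula is unsatisfiable, then every real $\bz\in\ker\bA$ satisfies
\[
\sigma_K(\bz)\ge N^{-\varepsilon}\|\bz\|_1,\qquad K=\lceil N^{1-\varepsilon}\rceil .
\]
\end{enumerate}
The number $N$ can be taken larger than any given constant.
\end{theorem}

The proof occupies \S\ref{sec:proof:kernel}. In case (b) every nonzero kernel vector has more than $K$ nonzero entries. The theorem therefore also gives the factor $N^{1-2\varepsilon}$ for the sparsest vector in a subspace, and the factor $N^{1/2-\varepsilon}$ for the shortest Euclidean vector in the lattice $\ker\bA\cap\mathbb Z^N$. We make no claim of priority for these two consequences. The range $p>0$ needs the quantitative bound in (b).

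\section{Proof of Theorems}\label{sec:proofs}

We first prove Theorems~\ref{thm:hard}--\ref{thm:reg}, taking Theorem~\ref{thm:kernel} as given. Every entry of $\bz$ outside its $K$ largest has absolute value at most $K^{-1/p}\|\bz\|_p$. Hence $\sigma_K(\bz)\le K^{1-1/p}\|\bz\|_p$ for $0<p<1$. In case (b) of Theorem~\ref{thm:kernel} this gives
\begin{equation}\label{eq:spread}
\|\bz\|_p^p\ge K^{1-p}\sigma_K(\bz)^p\ge N^{1-p-\varepsilon}\|\bz\|_1^p
\qquad\text{for all }\bz\in\ker\bA .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:proof:hard}

Apply Theorem~\ref{thm:kernel} with $\varepsilon/2$ in place of $\varepsilon$, and let $D=\dim\ker\bA$. If $D\le1$, satisfiability can be decided by inspecting the kernel. Otherwise compute a rational orthogonal basis of $\ker\bA$, scale its vectors to have norms in $[1/2,1]$, and let them be the columns of $\bX$.

For a unit vector $\bv$ put $\bz=\bX\bv$. Then $\dist(\bx_i,\bv^\perp)=|z_i|$ and $1/2\le\|\bz\|_2\le1$. If the formula is satisfiable, choose $\bv$ so that $\bz$ is a multiple of the sparse kernel vector. This gives case (a).

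If the formula is unsatisfiable, then \eqref{eq:spread} gives $F_p(\bv^\perp)\ge N^{1-p-\varepsilon/2}/2$ for every $\bv$. Moreover, each of the $K$ largest entries of $\bz$ has absolute value at least $\sigma_K(\bz)/N\ge N^{-1-\varepsilon/2}/2$. For large $N$ this gives case (b). \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:proof:alg}

Scale $\bX$ so that its singular values lie in $[1/\chi,1]$. Put $r=D-d$ and $\hat\bz_j=\bz_j/\|\bz_j\|_2$. The Gram matrix of the $\hat\bz_j$ has off-diagonal entries of absolute value at most $1/(2N)$, so its eigenvalues are at least $1/2$. In particular $\dim L=d$.

For a unit vector $\bv\in L^\perp$ we can write $\bX\bv=\sum_j\lambda_j\hat\bz_j$ with all $|\lambda_j|\le\sqrt2$. Thus $\dist(\bx_i,L)\le\sqrt2\sum_j|(\hat\bz_j)_i|$. Since $\|\bz_j\|_2\ge1$, H\"older's inequality gives
\begin{equation}\label{eq:upper}
F_p(L)\le N^{1-p}F_1(L)^p\le N^{1-p}\Big(\sqrt2\sum_{j=1}^r\|\bz_j\|_1\Big)^p .
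\end{equation}

Let $L^*$ minimize $F_p$, and fix $j$. Let $\Pi$ be the orthogonal projector onto $U_j\cap\bX(L^{*\perp})$, and let $a_i=\Pi_{ii}^{1/2}$. The rank of $\Pi$ is at least $r-j+1$. Every unit vector in its range equals $\bX\bv$ for some $\bv\perp L^*$ with $\|\bv\|_2\le\chi$, so $a_i\le\chi\dist(\bx_i,L^*)$. Therefore
\[
\|\ba\|_2^2\ge r-j+1,\qquad \|\ba\|_p\le\chi F_p(L^*)^{1/p}.
\]
The $i$th column of $\Pi$ lies in $U_j$, so the choice of $\bz_j$ gives $a_i^2\|\bz_j\|_1\le\sum_l|\Pi_{il}|$. Multiply by $a_i^2$ and sum over $i$. Using Cauchy--Schwarz and $\sum_i\Pi_{il}^2=a_l^2$, we get
\[
\|\ba\|_4^4\,\|\bz_j\|_1\le\sum_l\sum_ia_i^2|\Pi_{il}|\le\|\ba\|_4^2\,\|\ba\|_1 .
\]
By H\"older's inequality, $\|\ba\|_1\le\|\ba\|_{2/3}^{3/5}\|\ba\|_4^{2/5}$ and $\|\ba\|_2\le\|\ba\|_{2/3}^{1/5}\|\ba\|_4^{4/5}$. Since $\|\ba\|_{2/3}\le\|\ba\|_p$, it follows that
\[
\|\bz_j\|_1\le\frac{\|\ba\|_1}{\|\ba\|_4^2}\le\frac{\|\ba\|_{2/3}}{\|\ba\|_2^2}\le\frac{\chi F_p(L^*)^{1/p}}{r-j+1}.
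\]
Substituting in \eqref{eq:upper} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:proof:reg}

Both problems minimize $\|\bz\|_p^p$ over an affine subspace of $\R^N$, and Gaussian elimination converts either description into the other. If $\bz$ minimizes the $\ell_1$ norm and $\bz^*$ is any feasible vector, then
\[
\|\bz\|_p^p\le N^{1-p}\|\bz\|_1^p\le N^{1-p}\|\bz^*\|_1^p\le N^{1-p}\|\bz^*\|_p^p .
\]
For the lower bound, add the equation $\sum_{i\in J}z_i=1$ to the system $\bA\bz=0$ of Theorem~\ref{thm:kernel}. If the new system has no solution, the formula is unsatisfiable. Otherwise the minimum is at most $N^\varepsilon$ for a satisfiable formula, and by \eqref{eq:spread} it is at least $N^{1-p-\varepsilon}$ for an unsatisfiable one. Since $\varepsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{sec:proof:kernel}

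We represent an assignment to $n$ variables by point masses at its images under many linear maps over $\F_2$. The rows of $\bA$ require these measures to have consistent marginals. A general kernel vector is then a family of signed measures. We show that if these measures are nearly $K$-sparse, then they are close to the marginals of one sparse signed measure on assignments.

Lossless expanders make this efficient. They separate most points of any set of size $K$, using only a polylogarithmic number of maps whose outputs have slightly more than $\log K$ bits. As a result, $K$ can be an arbitrarily large power of $n$ while the number of measures stays a fixed power of $n$, and each measure lives on a set that is only slightly larger than $K$.

We collect the facts about expanders in \S\ref{sec:sep} and define the consistency systems in \S\ref{sec:net}. The basic test is analyzed in \S\ref{sec:grid}. It is applied to tensor products in \S\ref{sec:tensor} and to direct sums in \S\ref{sec:sum}. The reduction is completed in \S\ref{sec:finish}.

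Throughout, $\zeta\in(0,1/4]$ is fixed with $1/\zeta$ an integer, and $k$ is a sufficiently large integer. Constants in $O(\cdot)$ depend only on $\zeta$. We put
\[
\F=\F_2,\qquad \kappa=\lceil(1+2\zeta)k\rceil,\qquad\rho=\kappa+3\le2k,\qquad\eta_0=2k^{-5}.
\]
Spaces and linear maps are over $\F$, while measures are real. Expectations are uniform over the indicated index.

\subsubsection{Separating Families}\label{sec:sep}

For a map $f:Y\to Y'$ between finite sets and $\mu\in\R^Y$, define $f_*\mu\in\R^{Y'}$ by summing $\mu$ over each fiber of $f$. This operation increases neither the $\ell_1$ norm nor the size of the support.

The \emph{collision mass} $\col(f,\mu)$ is the $\ell_1$ distance from $\mu$ to the set of vectors on whose support $f$ is injective. It is attained by keeping an entry of largest absolute value in each fiber and deleting the others. It is $1$-Lipschitz in $\mu$, and
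\begin{equation}\label{eq:col}
\max\{\col(f,\mu),\col(g,f_*\mu)\}\le\col(g\circ f,\mu)\le2\col(f,\mu)+\col(g,f_*\mu).
\end{equation}
For the left inequality, note that if $g\circ f$ is injective on the support of $\mu'$, then so is $f$, and $g$ is injective on the support of $f_*\mu'$. For the right one, replace $\mu$ by a nearest $\mu'$ on whose support $f$ is injective, and use $\col(g\circ f,\mu')=\col(g,f_*\mu')$.

A finite family $(f_s)$ of maps on $Y$ is \emph{$\eta$-separating} if
\[
\E_s|f_s(Z)|\ge(1-\eta)|Z|\qquad\text{for all }Z\subseteq Y\text{ with }|Z|\le2^k.
\]

\begin{lemma}\label{lem:rip}
Let $(f_s)$ be $\eta$-separating and let $\mu$ be $2^k$-sparse.
\begin{enumerate}
\item[(a)] $\E_s\col(f_s,\mu)$ is at most $\eta\|\mu\|_1$, and at most $2\eta(\|\mu\|_1-\|\mu\|_\infty)$.
\item[(b)] If $\eta\le1/4$, then $\|\mu\|_1\le2\E_s\|f_{s*}\mu\|_1$.
\item[(c)] If $\eta\le1/4$ and each $\beta_s$ is $K$-sparse, then $\sigma_{2K}(\mu)\le2\E_s\|f_{s*}\mu-\beta_s\|_1$.
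\end{enumerate}
\end{lemma}

\begin{proof}
Order the support of $\mu$ by decreasing absolute value, and delete a point if $f_s$ sends it to the image of an earlier point. The expected number of deletions among the first $j$ points is at most $\eta j$. It is zero for $j=1$, so it is also at most $2\eta(j-1)$. Summation by parts gives (a).

For $\lambda\in[0,\infty]$ let $\Phi(\mu)=\sum_y\min(|\mu(y)|,\lambda)$, and let $w=\min(|\mu|,\lambda)$. The function $\min(|\cdot|,\lambda)$ is subadditive. Applying this in each fiber gives $\Phi(f_{s*}\mu)\ge\|w\|_1-2\col(f_s,w)$. By (a),
\[
\Phi(\mu)\le2\E_s\Phi(f_{s*}\mu).
\]
Taking $\lambda=\infty$ gives (b). For (c), assume $\sigma_{2K}(\mu)>0$ and let $\lambda$ be the $2K$th largest value of $|\mu|$. Then $\Phi(\mu)=2K\lambda+\sigma_{2K}(\mu)$, while $\Phi(f_{s*}\mu)\le K\lambda+\|f_{s*}\mu-\beta_s\|_1$. \qed
\end{proof}

\begin{lemma}\label{lem:closure}
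Let $(f_s)$ be $\eta$-separating on $Y$.
\begin{enumerate}
\item[(a)] The following families are $\eta$-separating: the restrictions of the $f_s$ to a subset; the maps $(y,y')\mapsto(f_s(y),y')$; and any $(f'_s)$ such that each $f_s$ factors through $f'_s$.
\item[(b)] If $(g_t)$ is $\eta'$-separating on the common target of the $f_s$, then $(g_t\circ f_s)_{s,t}$ is $(\eta+\eta')$-separating.
\item[(c)] For every $a$, the maps $(y_1,\dots,y_a)\mapsto(f_s(y_1),\dots,f_s(y_a))$ form a $2k\eta$-separating family on $Y^a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definition. For (c), let $Z\subseteq Y^a$ have at most $2^k$ elements. For each prefix $z$ of length less than $a$, let $w_z(y)$ count the elements of $Z$ that begin with $(z,y)$. Call one maximizer of $w_z$ heavy, and call the other values light.

Given $s$, keep a value of largest weight $w_z$ in each fiber of $f_s$. Delete every element of $Z$ that continues $z$ with a value that was not kept, and do this for all $z$. Two distinct survivors have different images in the first position at which they differ.

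By the second bound in Lemma~\ref{lem:rip}(a), the expected number of deletions is at most $2\eta$ times the total number of light positions in elements of $Z$. At a light position, the number of elements that share the current prefix is at least halved. Each element therefore has at most $k$ light positions. \qed
\end{proof}

The bound in (c) does not depend on $a$. This matters because $a$ will be as large as the formula.

\begin{lemma}[\cite{GUV,Ch}]\label{lem:guv}
In time $k^{O(1)}$ one can construct a $k^{-7}$-separating family $(H_s)_{s\in S}$ of linear maps $\F^{k^4}\to\F^\kappa$ with $|S|=k^{O(1)}$.
\end{lemma}

\begin{proof}
Let $Q$ be an irreducible polynomial of degree $e$ over $\F_q$. For a polynomial $f$ of degree less than $e$ and $s\in\F_q$, put
\[
H_s(f)=\big((f^{h^i}\bmod Q)(s)\big)_{0\le i<r}.
\]
Theorem 3.3 of~\cite{GUV} states that every set $Z$ of at most $h^r$ such polynomials satisfies
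\[
\sum_{s\in\F_q}|H_s(Z)|\ge\big(q-(e-1)(h-1)r\big)|Z|.
\]
Take $e=k^4$, $b=\lceil12\log k\rceil$, $h=2^{b/\zeta}$, $q=2^bh$ and $r=\lceil\zeta k/b\rceil$. Then $h^r\ge2^k$ and $ehr/q\le k^{-7}$. The output has $r\log q\le(1+\zeta)k+\log q\le\kappa$ bits. The maps are $\F$-linear because $h$ and $q$ are powers of $2$. Restrict them to polynomials with coefficients in $\F$, and pad the output with zeros. The polynomial $Q$ can be found deterministically in the stated time~\cite{Shoup}. \qed
\end{proof}

We apply $H_s$ to any space of dimension at most $k^4$ through a fixed linear embedding.

\subsubsection{Rigid Networks}\label{sec:net}

A \emph{network} on a finite-dimensional space $\Omega$ consists of nodes and arrows. A node $v$ carries a \emph{label space} $Y_v$ and a linear map $\Omega\to Y_v$, which we also denote by $v$. Different nodes may carry the same map. An arrow from $w$ to another node $v$ is a linear map $\pi:Y_w\to Y_v$ with $v=\pi\circ w$.

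A \emph{state} assigns a vector $\mu_v\in\R^{Y_v}$ to each node. It is $K$-sparse if every $\mu_v$ is. Its \emph{defect} is the maximum of $\|\pi_*\mu_w-\mu_v\|_1$ over all arrows. For $\nu\in\R^\Omega$, the state $(v_*\nu)_v$ has defect zero.

For an integer $\Lambda\ge1$, the network is \emph{$\Lambda$-rigid} if the following holds whenever $\Lambda K\le2^k$. For every $K$-sparse state with defect at most $\tau$, there is a $\Lambda K$-sparse $\nu\in\R^\Omega$ such that
\[
\|\mu_v-v_*\nu\|_1\le\Lambda\tau\qquad\text{for every node }v.
\]
A \emph{star}, which consists of the identity node and one arrow from it to each other node, is $1$-rigid. Adding new nodes to a $\Lambda$-rigid network, each with an arrow from an old node, gives a $(\Lambda+1)$-rigid network.

\begin{lemma}[Substitution]\label{lem:sub}
Let $\cN$ be a $\Lambda$-rigid network on $\Omega$, and choose some nodes that have no incoming arrows. For each chosen node $w$, let $\cN_w$ be a $\Lambda'$-rigid network on $Y_w$ that has a node carrying $\pi$ for each arrow $\pi$ leaving $w$. Replace $w$ by $\cN_w$, composing the maps of its nodes with $w$. Replace each arrow $\pi$ from $w$ to $v$ by an identity arrow from the node $\pi$ to $v$. The resulting network is $3\Lambda\Lambda'$-rigid.
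\end{lemma}

\begin{proof}
Take a $K$-sparse state with defect at most $\tau$. Rigidity of $\cN_w$ gives a $\Lambda'K$-sparse $\nu_w\in\R^{Y_w}$. The vectors $\nu_w$ and the vectors at the retained nodes form a $\Lambda'K$-sparse state of $\cN$ with defect at most $2\Lambda'\tau$. Rigidity of $\cN$ gives a $\Lambda\Lambda'K$-sparse $\nu$ that matches this state within $2\Lambda\Lambda'\tau$. At a node of $\cN_w$ the error is then at most $\Lambda'\tau+2\Lambda\Lambda'\tau$. \qed
\end{proof}

\subsubsection{The Grid Test}\label{sec:grid}

A \emph{grid} on $\Omega$ is a network with nodes $a_i$, $b_t$ and $c_{it}$, for $i\in\cI$ and $t\in\cT$. It has an arrow $F_{it}$ from $a_i$ to $c_{it}$ and an arrow $G_{it}$ from $b_t$ to $c_{it}$. All the nodes $b_t$ have the same label space $B$.

\begin{proposition}\label{prop:grid}
A grid with the following three properties is $k^5$-rigid.
\begin{enumerate}
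\item[(G1)] The family $(b_t)_t$ is $\eta_0$-separating, and so is $(F_{it})_t$ for each $i$.
\item[(G2)] $\cI$ contains $S\times\{1,\dots,\ell\}$ for some $1\le\ell\le k^4$. For $i=(s,j)$, the label spaces of $a_i$ and $c_{it}$ are fixed products $Y\times Y'$ and $Z\times Z'$, and
\[
F_{it}(y,y')=\big(f_t(y),f'_t(y')\big),\qquad G_{it}(w)=\big(g_s(w),g'_j(w)\big),
\]
where $(g_s)_s$ is $\eta_0$-separating.
\item[(G3)] For each $s$ there is a map $\xi_s:Y\times(Y')^\ell\to\Omega$ such that, for every $t$, if $F_{(s,j),t}(y,y'_j)=G_{(s,j),t}(w)$ for all $j$, then $b_t(\xi_s(y,y'_1,\dots,y'_\ell))=w$.
\end{enumerate}
\end{proposition}

\begin{proof}
The constants in this proof are absolute. We write $\alpha_i$ and $\beta_t$ for the vectors of a state at $a_i$ and $b_t$.

\emph{Step 1: approximate decoding.} Consider a $K'$-sparse state with $2K'\le2^k$ and defect at most $\tau$. Put $M=\E_t\|\beta_t\|_1$ and $\Delta=\eta_0M+\tau$. We construct a $K'$-sparse $\nu'\in\R^\Omega$ with
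\begin{equation}\label{eq:step1}
\E_t\|\beta_t-b_{t*}\nu'\|_1=O(\ell\Delta).
\end{equation}
By the definition of the defect and Lemma~\ref{lem:rip}(b), for all $i$ and $t$,
\begin{equation}\label{eq:cons}
\|F_{it*}\alpha_i-G_{it*}\beta_t\|_1\le2\tau,\qquad\|\alpha_i\|_1\le2M+4\tau .
\end{equation}
By Lemma~\ref{lem:rip}(a) we can fix $s$ with $\E_t\col(g_s,\beta_t)\le\eta_0M$. Abbreviate $\alpha_j=\alpha_{(s,j)}$, $F_t=f_t\times f'_t$ and $G_j=(g_s,g'_j)$. Let $\mathrm{pr}$ denote projection onto the first factor of either product.

We first show that, under $\alpha_j$, the second component is almost a function of the first. Since $\mathrm{pr}\circ F_t=f_t\circ\mathrm{pr}$, \eqref{eq:col} and \eqref{eq:cons} give
\begin{align*}
\col(\mathrm{pr},\alpha_j)\le\col(\mathrm{pr}\circ F_t,\alpha_j)
&\le2\col(F_t,\alpha_j)+\col(\mathrm{pr},F_{t*}\alpha_j)\\
&\le2\col(F_t,\alpha_j)+2\tau+\col(\mathrm{pr},G_{j*}\beta_t)\\
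&\le2\col(F_t,\alpha_j)+2\tau+\col(g_s,\beta_t).
\end{align*}
Averaging over $t$ gives $\col(\mathrm{pr},\alpha_j)=O(\Delta)$. Let $d_j(y)\in Y'$ maximize $|\alpha_j(y,\cdot)|$. Moving the mass of each fiber to that point shows that
\[
\|\alpha_j-(\id,d_j)_*\mathrm{pr}_*\alpha_j\|_1\le2\col(\mathrm{pr},\alpha_j)=O(\Delta).
\]

Next, put $\alpha=\mathrm{pr}_*\alpha_1$. For all $j$ and $t$, the vector $f_{t*}\mathrm{pr}_*\alpha_j$ is within $2\tau$ of $g_{s*}\beta_t$. The family $(f_t)$ is $\eta_0$-separating, as one sees by restricting $F_t$ to $Y\times\{0\}$. Lemma~\ref{lem:rip}(b) therefore gives $\|\mathrm{pr}_*\alpha_j-\alpha\|_1\le8\tau$. Hence $\alpha_j$ is within $O(\Delta)$ of $(\id,d_j)_*\alpha$, and \eqref{eq:cons} yields
\begin{equation}\label{eq:match}
\|(f_t,f'_t\circ d_j)_*\alpha-G_{j*}\beta_t\|_1=O(\Delta)\qquad\text{for all }j,t.
\end{equation}
Define $\xi(y)=\xi_s(y,d_1(y),\dots,d_\ell(y))$ and $\nu'=\xi_*\alpha$.

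Fix $t$, and put $e_t=\col(f_t,\alpha)+\col(g_s,\beta_t)$. Delete entries of total mass $e_t$ from $\alpha$ and $\beta_t$, so that $f_t$ and $g_s$ become injective on the respective supports. For $z\in Z$, let $\alpha^z$ and $\beta^z$ be the remaining parts on $f_t^{-1}(z)$ and $g_s^{-1}(z)$. Each has at most one nonzero entry. Put
\[
D_j(z)=\|(f_t,f'_t\circ d_j)_*\alpha^z-G_{j*}\beta^z\|_1 .
\]
The vector inside this norm is supported on $\{z\}\times Z'$. Thus \eqref{eq:match} gives $\sum_zD_j(z)\le O(\Delta)+e_t$. We claim that
\begin{equation}\label{eq:atom}
\|(b_t\circ\xi)_*\alpha^z-\beta^z\|_1\le\max_jD_j(z).
\end{equation}
Suppose that $\alpha^z$ and $\beta^z$ are nonzero, at $y$ and $w$, and that $f'_t(d_j(y))=g'_j(w)$ for every $j$. Then $b_t(\xi(y))=w$ by (G3), and both sides equal $|\alpha^z(y)-\beta^z(w)|$. In every other case, some $D_j(z)$ equals $\|\alpha^z\|_1+\|\beta^z\|_1$. This proves \eqref{eq:atom}. Summing over $z$ gives
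\[
\|b_{t*}\nu'-\beta_t\|_1\le e_t+\ell\big(O(\Delta)+e_t\big).
\]
Since $\E_te_t=O(\Delta)$ by Lemma~\ref{lem:rip}(a) and \eqref{eq:cons}, we obtain \eqref{eq:step1}.

\emph{Step 2: removing the term $\eta_0M$.} Now take a $K$-sparse state with $k^5K\le2^k$ and defect at most $\tau$. Put
\[
\mathcal E(\nu)=\E_t\|\beta_t-b_{t*}\nu\|_1,
\]
and let $\nu$ minimize $\mathcal E$ among $2K$-sparse vectors. A minimizer exists because $\mathcal E$ is coercive on this closed set, by (G1) and Lemma~\ref{lem:rip}(b).

Subtract $(v_*\nu)_v$ from the state. The residual state is $3K$-sparse, has the same defect, and has $M=\mathcal E(\nu)$. By Step 1 there is a $3K$-sparse $\nu'$ with
\[
\mathcal E(\nu+\nu')=O\big(\ell\eta_0\mathcal E(\nu)+\ell\tau\big).
\]
The original $\beta_t$ are $K$-sparse, so Lemma~\ref{lem:rip}(c) gives $\sigma_{2K}(\nu+\nu')\le2\mathcal E(\nu+\nu')$. Keeping the $2K$ largest entries of $\nu+\nu'$ therefore multiplies $\mathcal E$ by at most $3$. By minimality,
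\[
\mathcal E(\nu)=O\big(\ell\eta_0\mathcal E(\nu)+\ell\tau\big).
\]
Since $\ell\eta_0\le2/k$ and $k$ is large, $\mathcal E(\nu)=O(\ell\tau)$.

\emph{Step 3: from the average to every node.} Apply \eqref{eq:cons} to the residual state. Its norm is $O(\ell\tau)$ at every $a_i$, and hence at every $c_{it}$. For each $t$ the family $(G_{(s,1),t})_s$ is $\eta_0$-separating, so Lemma~\ref{lem:rip}(b) gives the same bound at every $b_t$. Finally, $O(\ell)\le k^5$ for large $k$. \qed
\end{proof}

\subsubsection{Labels with at Most $k^4$ Bits}\label{sec:tensor}

Let $W_r=(\F^k)^{\otimes r}$ and $\Omega_r=\F^\rho\otimes W_r$. We use two kinds of maps on these spaces.

For $t\in S^r$, define $T_t:W_r\to\F^\kappa$ recursively. For $r=0$ it is a fixed linear injection $\F\to\F^\kappa$, and
\[
T_{(s,t)}=H_s\circ(\id_{\F^k}\otimes T_t).
\]
For $s\in S$ and three coordinates $j_1,j_2,j_3$ of $\F^\rho\otimes\F^k$, define
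\[
R_{s,j_1,j_2,j_3}:\F^\rho\otimes\F^k\to\F^\rho,\qquad u\mapsto(H_su,u_{j_1},u_{j_2},u_{j_3}).
\]
There are $k^{O(1)}$ such maps $R$, and each gives a map $R\otimes\id:\Omega_r\to\Omega_{r-1}$. A \emph{chain} is a composition $\Omega_r\to\dots\to\Omega_0=\F^\rho$ of $r$ maps of this form. For $r\ge1$, the coordinates in a chain can be chosen so that its last three output bits are any three prescribed coordinates of $\Omega_r$.

Tensoring a map with an identity applies it to every row, or to every column, of a matrix. For $r\le k$ we have $r\cdot2k\cdot k^{-7}\le\eta_0$. Lemma~\ref{lem:closure} therefore shows that $(\id\otimes T_t)_{t\in S^r}$ is $\eta_0$-separating, whatever space the identity acts on. The same is true of the chains obtained by fixing all the coordinates and varying the $r$ indices in $S$.

\begin{proposition}\label{prop:tensor}
For $0\le r\le k$, one can construct in time $k^{O(r+1)}$ a $k^{6r}$-rigid network $\cN_r$ on $\Omega_r$ with the following properties. It has $k^{O(r+1)}$ nodes. Each node has a label space of dimension at most $k^4$ and $k^{O(1)}$ outgoing arrows. The nodes include all chains and all maps $\id_{\F^\rho}\otimes T_t$ with $t\in S^r$.
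\end{proposition}

\begin{proof}
For $r=0$ take a star with two nodes. For $r\ge1$, regard an element of $\Omega_r$ as a matrix with $\ell=\rho k$ rows, each in $W_{r-1}$. Form the grid whose index set $\cI$ consists of the maps $R$, with $\cT=S^{r-1}$ and
\[
a_R=R\otimes\id,\qquad b_t=\id\otimes T_t,\qquad c_{Rt}=R\otimes T_t .
\]
Its arrows are $F_{Rt}=\id_{\F^\rho}\otimes T_t$ and $G_{Rt}=R\otimes\id_{\F^\kappa}$. Property (G1) was checked above.

For (G2), identify $(s,j)$ with $R_{s,j,j,j}$, and split the $\rho$ rows of the labels of $a_R$ and $c_{Rt}$ into the first $\kappa$ and the last three. The maps $f_t$ and $f'_t$ apply $T_t$ to each row. The maps $g_s=H_s\otimes\id$ form an $\eta_0$-separating family, and $g'_j$ returns three copies of row $j$.

For (G3), let the $j$th row of $\xi_s(y,y'_1,\dots,y'_\ell)$ be the first row of $y'_j$. If $f'_t(y'_j)=g'_j(w)$ for every $j$, then $T_t$ sends the $j$th row of this matrix to the $j$th row of $w$, as required.

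The grid is thus $k^5$-rigid. Use Lemma~\ref{lem:sub} to replace each $a_R$ by a copy of $\cN_{r-1}$. This removes all the large label spaces and produces all chains. Then add each node $\id_{\F^\rho}\otimes T_{(s,t)}$, with the arrow $\id_{\F^\rho}\otimes H_s$ from $b_t$.

The rigidity constant is at most $3k^5k^{6(r-1)}+1\le k^{6r}$. The largest labels are those of the $b_t$, of dimension $\rho k\kappa\le k^4$. The network consists of $k^{O(1)}$ copies of $\cN_{r-1}$ and $k^{O(r)}$ further nodes. Each node is created with $k^{O(1)}$ outgoing arrows and gains at most one more at later stages. \qed
\end{proof}

\subsubsection{Labels with Nearly $k$ Bits}\label{sec:sum}

A measure on labels with $k^4$ bits is still too large to write down. The next proposition shortens the labels.

\begin{proposition}\label{prop:sum}
Let $\dim\Omega\le k^4$, and let $\cR$ be a family of $k^{O(1)}$ linear maps from $\Omega$ to spaces of dimension at most $\rho$. In time $k^{O(\log k)}$ one can construct a $k^{O(\log k)}$-rigid network on $\Omega$ whose nodes include $\cR$. It has $k^{O(\log k)}$ nodes, and its label spaces have dimension at most $\rho+O(\log^2k)$.
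\end{proposition}

\begin{proof}
The construction is recursive. A call receives a space $\Omega$, a family $\cR$, and a bound $\omega\ge\rho$ on the dimensions of the targets. Initially $\omega=\rho$. Add the maps $H_s$ to $\cR$, and put $\omega'=\omega+\lceil\log|\cR|\rceil+1$. If $\dim\Omega\le\omega'$, return a star. Assume from now on that $\dim\Omega>\omega'$.

We first find a subspace $C$ of dimension $\omega'-1$ with $R(C)=R(\Omega)$ for every $R\in\cR$. Start with $C=0$ and consider the integer
\[
\sum_{R\in\cR}\big(2^{\dim R(\Omega)-\dim R(C)}-1\big)<|\cR|\,2^\omega .
\]
If a uniformly random vector is added to $C$, an exponent $c$ in this sum drops by one with probability $1-2^{-c}$. The sum is therefore halved in expectation. A vector that does at least as well can be chosen bit by bit, since the conditional expectations are computable by Gaussian elimination. After $\omega'-1$ steps the sum is zero. Enlarge $C$ if necessary.

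For each $R$ we can now choose a linear map $P_R:\Omega\to C$ that is the identity on $C$ and satisfies $R\circ P_R=R$. Write $P_s$ for $P_{H_s}$. Decompose $\Omega=C\oplus U\oplus V$, where $U$ and $V$ are nonzero and their dimensions differ by at most one. Write $x=c+u+v$ accordingly, and let $u_1,\dots,u_\ell$ be the coordinates of $u$.

Form the grid with $\cI=\cR\sqcup(S\times\{1,\dots,\ell\})$, $\cT=S$, and
\begin{align*}
a_R(x)&=c+P_Ru+v, & c_{Rt}(x)&=c+P_Ru+P_tv,\\
a_{(s,j)}(x)&=(c+P_su+v,\ u_j), & c_{(s,j),t}(x)&=(c+P_su+P_tv,\ u_j),\\
b_t(x)&=c+u+P_tv .
\end{align*}
The label spaces of $a_R$, $b_t$ and $c_{Rt}$ are $C\oplus V$, $C\oplus U$ and $C$. The nodes indexed by $(s,j)$ have one extra bit. The arrow $F_{it}$ applies $P_t$ and keeps the extra bit if there is one. The arrow $G_{Rt}$ applies $P_R$. The arrow $G_{(s,j),t}$ applies $P_s$ and records $u_j$.

We have $H_t\circ P_t=H_t$ and $H_t\circ b_t=H_t$. Properties (G1) and (G2) therefore follow from Lemma~\ref{lem:closure}(a). For (G3), let $u\in U$ have coordinates $y'_1,\dots,y'_\ell$, and put
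\[
\xi_s(y,y'_1,\dots,y'_\ell)=y+u-P_su .
\]
The hypothesis of (G3) says that $w=c+u$ for some $c\in C$ with $P_ty=c+P_su$. Then $b_t(y+u-P_su)=P_ty+u-P_su=w$. The grid is thus $k^5$-rigid.

Since $R\circ a_R=R$, we can add each $R$ as a node with an arrow from $a_R$. All arrows that leave the nodes $a_i$ and $b_t$ have targets of dimension at most $\omega'$. Call the construction on the label space of each of these nodes, with its outgoing arrows as the family and $\omega'$ as the bound. Substitute the results by Lemma~\ref{lem:sub}.

It remains to count. The space $\Omega'$ of a new call satisfies $\dim\Omega'\le\dim\Omega$ and
\[
\dim\Omega'-\omega'\le\max(\dim U,\dim V)\le(\dim\Omega-\omega)/2 .
\]
The recursion therefore has depth $O(\log k)$. The family grows by at most $|S|(k^4+1)$ maps at each level, so its size stays $k^{O(1)}$. Each level then adds $O(\log k)$ to $\omega$, and multiplies the number of nodes and the rigidity constant by $k^{O(1)}$. \qed
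\end{proof}

\subsubsection{Conclusion of Theorem~\ref{thm:kernel}}\label{sec:finish}

Choose $\zeta\le\varepsilon/5$. Let the formula have at most $n$ variables and at most $n$ clauses, where $n$ is sufficiently large. Put
\[
k=\lceil C_0\log n\rceil,\qquad m=\lceil\log n/\log k\rceil,
\]
for a constant $C_0\ge1$ chosen below. Then $m\le k$ and $n\le k^m\le n^2$. Identify the variables with distinct coordinates of $\Omega_m$.

\emph{The network.} Start with $\cN_m$ from Proposition~\ref{prop:tensor}. For each node $v$ and each $s\in S$, add a node $H_s\circ v$ with the arrow $H_s$ from $v$. Replace each original arrow $\pi$ from $w$ to $v$ by the arrows $H_s\circ\pi$ from $w$ to the nodes $H_s\circ v$. Also add a copy of each chain, with an identity arrow from the original.

Consider a $K$-sparse state of this network with $2K\le2^k$ and defect at most $\tau$. For every original arrow and every $s$, it satisfies $\|H_{s*}(\pi_*\mu_w-\mu_v)\|_1\le2\tau$. By Lemma~\ref{lem:rip}(b), its restriction to $\cN_m$ has defect at most $4\tau$. The new network is therefore $5k^{6m}$-rigid.

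The original nodes now have no incoming arrows. Each has $k^{O(1)}$ outgoing arrows, whose targets have dimension at most $\rho$. Replace each original node by the network of Proposition~\ref{prop:sum}, using Lemma~\ref{lem:sub}, and call the result $\cN$. It still contains a copy of every chain. Its label spaces have dimension at most $\rho+O(\log^2k)\le(1+3\zeta)k$.

We have $k^m\le n^2$, and $k^{O(\log k)}\le n$ for large $n$. Hence there is an integer $c_0$, depending on $\zeta$ but not on $C_0$, such that $\cN$ has at most $\Lambda=n^{c_0}$ nodes and is $\Lambda$-rigid. We now set $C_0=(2c_0+2)/\zeta$, so that
\begin{equation}\label{eq:size}
7n\Lambda^2\le2^{\zeta k}.
\end{equation}

\emph{The matrix.} For each clause $\gamma$ and each $s\in S^m$, let $v_{\gamma,s}$ be a chain with indices $s$ whose last three output bits are the variables of $\gamma$. Use the same coordinates for all $s$, so that $(v_{\gamma,s})_s$ is $\eta_0$-separating. Call a label of $v_{\gamma,s}$ \emph{forbidden} if its last three bits falsify $\gamma$.

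The columns of $\bA$ are the pairs $(v,y)$ with $v$ a node of $\cN$ and $y\in Y_v$. A vector $\bz\in\R^N$ is thus a state $(\mu_v)$. The rows of $\bA$ require that $\pi_*\mu_w=\mu_v$ for every arrow and that the state vanishes on forbidden labels. All entries are in $\{0,\pm1\}$. Let $J$ be the set of columns of one node. We have
\[
2^k\le N\le\Lambda\,2^{(1+3\zeta)k}\le2^{(1+4\zeta)k},
\]
and $\bA$ is computed in time polynomial in $n$.

\emph{Satisfiable formulas.} Let $x\in\Omega_m$ extend a satisfying assignment, and let $\mu_v$ be the unit mass at $v(x)$. This is a kernel vector in $\{0,1\}^N$. It has at most $\Lambda\le N^\varepsilon$ ones, and exactly one of them is in $J$.

\emph{Unsatisfiable formulas.} Put $K_0=\lfloor2^k/\Lambda\rfloor$. By \eqref{eq:size},
\[
K_0\ge2^{(1-\zeta)k}\ge N^{1-5\zeta}\ge N^{1-\varepsilon},
\]
so $K_0\ge K$. Let $\bz=(\mu_v)\in\ker\bA$ and $\sigma=\sigma_{K_0}(\bz)$. Let $\mu'_v$ keep the $K_0$ largest entries of $\mu_v$. Then $\|\mu_v-\mu'_v\|_1\le\sigma$, so $(\mu'_v)$ has defect at most $2\sigma$. Rigidity gives a $2^k$-sparse $\nu\in\R^{\Omega_m}$ with
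\begin{equation}\label{eq:global}
\|\mu'_v-v_*\nu\|_1\le2\Lambda\sigma\qquad\text{for every node }v.
\end{equation}

Let $\nu_\gamma$ be the restriction of $\nu$ to the points that falsify the clause $\gamma$. Then $(v_{\gamma,s})_*\nu_\gamma$ is the restriction of $(v_{\gamma,s})_*\nu$ to the labels forbidden by $\gamma$, on which $\mu'_{v_{\gamma,s}}$ vanishes. By \eqref{eq:global} its norm is at most $2\Lambda\sigma$ for every $s$. Lemma~\ref{lem:rip}(b) gives $\|\nu_\gamma\|_1\le4\Lambda\sigma$.

Every point of $\Omega_m$ falsifies some clause, so $\|\nu\|_1\le4n\Lambda\sigma$. Using \eqref{eq:global} again, $\|\mu_v\|_1\le7n\Lambda\sigma$ for every node. Summing over the nodes and applying \eqref{eq:size}, we obtain
\[
\|\bz\|_1\le7n\Lambda^2\,\sigma_{K_0}(\bz)\le N^\varepsilon\sigma_K(\bz).
\]
This proves Theorem~\ref{thm:kernel}. \qed

\section{Conclusions}\label{sec:conclusions}

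We have shown that the non-convex energy used in robust subspace recovery is NP-hard to approximate within $N^{1-p-\varepsilon}$, even when almost all of the points lie exactly on a hyperplane. Linear programming attains this exponent for regression and sparse recovery. It also does so for subspace recovery when the data are well conditioned and $p\le2/3$. A polynomially better guarantee for FMS with $p<1$, or for any other efficient method, must therefore rest on further assumptions about the data, such as those in~\cite{LM}.

Two cases of the subspace problem are not settled here: ill-conditioned data, and $2/3<p<1$. In these cases Theorem~\ref{thm:hard} and \eqref{eq:pca} place the best exponent between $1-p$ and $1-p/2$. We expect the restriction $p\le2/3$ in Theorem~\ref{thm:alg} to be necessary. The conjectured hardness of detecting a planted vector with somewhat more than $\sqrt N$ nonzero entries~\cite{MW} suggests an exponent of at least $1/2-p/4$, which exceeds $1-p$ exactly when $p>2/3$. Finally, our lower bound becomes trivial at $p=1$, so it does not address the median subspace itself.

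\end{document}
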